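# Limit distribution of the two-stage copula estimator with log-concave marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Boonpatcharanon [2019] estimates a multivariate density by fitting each marginal with the log-concave maximum likelihood estimator and then fitting a parametric copula. That thesis obtains a $\sqrt n$ rate for the copula parameter for a restricted class of marginals with bounded support, and leaves asymptotic normality open. We find the limit distribution for **all** log-concave marginals. We assume a fixed dimension and a correctly specified, identifiable copula family with compact parameter set, interior true parameter and nonsingular information. We also impose a growth condition that allows unbounded scores. The limit is normal when the marginals are strictly log-concave, and we give a necessary and sufficient condition for asymptotic linearity. For Gaussian copulas with a linear correlation structure, the limit is normal if and only if every dependent coordinate has a strictly log-concave density. Otherwise it is biased and asymmetric. Finally, the Kullback–Leibler error of the joint density equals the sum of the marginal errors up to $O_p(n^{-1+\epsilon})$, and the $L_1$ rate improves from $n^{-2/5}$ to $n^{-1/2}$ when the marginal log-densities consist of finitely many linear pieces.

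## 1 Introduction

### 1.1 Motivation

Consider i.i.d. observations in $\mathbb R^d$ from the density
$$f_0(x)=c\big(F_{01}(x_1),\dots,F_{0d}(x_d);\theta_0\big)\prod_{j=1}^d f_{0j}(x_j),\tag{1.1}$$
where $c$ is a parametric copula density and each $f_{0j}$ is log-concave. Applying the two-stage method of Joe [2005] with log-concave maximum likelihood estimators (MLEs) for the marginals gives estimators $\widehat\theta_n$ and $\widehat f_n$ that involve no bandwidth.

Theorems 5.2 and 5.3 of Boonpatcharanon [2019] state that $\widehat\theta_n-\theta_0=O_p(n^{-1/2})$ and $\|\widehat f_n-f_0\|_1=O_p(n^{-2/5})$. To our knowledge these are the best results for this estimator. They have three limitations.

1. Condition (LC) of the thesis requires each marginal to be an exponential times a concave function on a bounded interval. This excludes the normal, gamma, logistic and Laplace densities.
2. Condition (R7) requires an envelope for the score over distribution functions that come arbitrarily close to 0 or 1 at points outside $[-1,1]$. The Gaussian copula score has no finite envelope at such points.
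3. There is no limit distribution. Section 8.2 of the thesis poses asymptotic normality as an open problem.

We address all three. The answer to the open problem depends on whether a marginal log-density is linear on some interval.

### 1.2 Earlier work

Genest et al. [1995] proved asymptotic normality when the marginals are estimated by ranks. Their influence function gives the linear part of our limit. The use of weighted empirical processes for unbounded scores is classical in rank statistics, see Ruymgaart et al. [1972]. Omelka et al. [2019] note the logarithmic growth of the usual copula scores.

Dümbgen and Rufibach [2009] showed that the distribution function of the log-concave MLE is within $o_p(n^{-1/2})$ of the empirical one on compact intervals, under smoothness and curvature conditions. Kim et al. [2018], following Dümbgen et al. [2007], proved a Marshall-type inequality whose constant depends on the range of the data. This is the origin of (LC). We adopt their method of comparison between consecutive knots.

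Chen and Wellner [2016] studied the convex least squares estimator on an interval where the truth is linear. They described its limit by a version of the invelope of Groeneboom et al. [2001], and anticipated similar behaviour under log-concavity. Definition 2.3 and the subsequence argument in Lemma 2.5 adapt their approach. Here we must also handle unbounded intervals, infinitely many intervals, and unbounded functionals. Non-normal limits for linear functionals of the Grenander estimator appear in Jankowski [2014].

### 1.3 Rate of convergence

Table 1.1 compares the results. Ours hold under conditions (C1)–(C3) of Section 3.2.5.

**Table 1.1: Results for the two-stage estimator**

| | Boonpatcharanon [2019] | This paper |
|---|---|---|
| Marginals | (LC) | all log-concave |
| $\sqrt n(\widehat\theta_n-\theta_0)$ | $O_p(1)$ | limit distribution |
| Joint density | $n^{-2/5}$ in $L_1$ | $n^{-4/5}$ in Kullback–Leibler divergence |
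| Marginals made of finitely many log-linear pieces | no faster rate | $n^{-1/2}$ in $L_1$ |

The two sets of conditions on the copula are not nested. However, the thesis uses (LC) only to obtain $\|\widehat F_{nj}-F_{0j}\|_\infty=O_p(n^{-1/2})$, so Lemma 2.1 removes it from that argument as well.

### 1.4 Outline

Section 2 develops the univariate tools. Section 3 contains the main theorems, their proofs, and a verification of the growth condition for six copula families. Section 4 lists what remains open. Throughout, $K$ denotes a finite constant that may change from line to line.

## 2 Log-concave density estimation

### 2.1 Definitions and properties

In this section $f_0=e^{\varphi_0}$ is a log-concave density on $\mathbb R$, and $\mathcal X=\{0<F_0<1\}$. Recall that $f_0$ is bounded, its tails decay at least exponentially, and $F_0$ and $1-F_0$ are log-concave. A *linear piece* is a maximal open subinterval of $\mathcal X$ on which $\varphi_0$ is affine. We call $f_0$ *strictly log-concave* if it has no linear piece.

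A *sample* is a set of $n\ge2$ distinct points of $\mathcal X$. Let $\mathbb F_n$ be its empirical distribution function, and let $\widehat f_n=e^{\widehat\varphi_n}$ be its log-concave MLE, with distribution function $\widehat F_n$. Put
$$B_n=\sqrt n(\mathbb F_n-F_0),\qquad H_n=\sqrt n(\widehat F_n-F_0),\qquad Y_n(x)=\int_{-\infty}^x(B_n-H_n).$$
By Dümbgen and Rufibach [2009, Theorems 2.1 and 2.4, Corollary 2.5], $\widehat\varphi_n$ is piecewise linear on $[X_{(1)},X_{(n)}]$ and equals $-\infty$ elsewhere. Its knots are sample points and include $X_{(1)}$ and $X_{(n)}$. Moreover,
$$Y_n\ge0,\qquad\text{and at every knot }\tau,\quad Y_n(\tau)=0,\quad \mathbb F_n(\tau-)\le\widehat F_n(\tau)\le\mathbb F_n(\tau).\tag{2.1}$$

Let $v(u)=u(1-u)$. For a function $G$ that vanishes outside $\mathcal X$, define
$$\|G\|_\gamma=\sup_{\mathcal X}\frac{|G|}{v(F_0)^\gamma},\qquad 0<\gamma<1.$$
We write $\|G\|=\|G\|_{1/3}$ and $w=v(F_0)^{1/3}$, and we reserve $\|\cdot\|_1$ for the $L_1$ norm. Let $\mathcal B$ be the separable Banach space of continuous functions $B$ that vanish outside $\mathcal X$ and satisfy $B/w\to0$ at both ends of $\mathcal X$.

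For i.i.d. data and $\gamma<1/2$, the process $B_n$ converges weakly in $\|\cdot\|_\gamma$ to a Brownian bridge composed with $F_0$ [van der Vaart, 1998, Example 19.12]. This limit has full support in $\mathcal B$. Indeed, its Cameron–Martin space contains the dense set of functions $g\circ F_0$ with $g$ smooth and compactly supported in $(0,1)$.

### 2.2 Auxiliary results for the distribution function

**Lemma 2.1.** *For each $\gamma\in(0,1)$ there is a constant $K_\gamma$ such that, for every log-concave $f_0$ and every sample,*
$$\|\widehat F_n-F_0\|_\gamma\le K_\gamma\|\mathbb F_n-F_0\|_\gamma .$$

*Proof of Lemma 2.1.* Write $F=F_0$, $\bar F=1-F$, $G=\widehat F_n-F$ and $\eta=\|\mathbb F_n-F\|_\gamma$. By reflection it suffices to prove $G\le K_\gamma\eta(F\bar F)^\gamma$ with some $K_\gamma\ge1$. At the knots and outside the range of the data, $|G|\le\eta(F\bar F)^\gamma$ by (2.1).

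Fix consecutive knots $a<b$, and let $\beta$ be the slope of $\widehat\varphi_n$ between them. The function $\chi=e^{\widehat\varphi_n-\varphi_0}-1$ is convex on $[a,b]$, and $dG=\chi\,dF$. Let $m$ minimize $\chi$ on $[a,b]$. On $[m,b]$, $G$ is a convex function of $F$, while $(F\bar F)^\gamma$ is a concave function of $F$. It is therefore enough to treat $x\in[a,m]$.

*Step 1.* We show that, with $K_1=1+4e/\gamma$,
$$G(x)\le K_1\eta\,F(x)^\gamma\bar F(a)^\gamma,\qquad x\in[a,m].\tag{2.2}$$
The right side increases with $x$, and $G$ is nonincreasing where $\chi\le0$. So we may assume that $x>a$ and $\chi\ge0$ on $[a,x]$. Then
$$e^{-\beta_+t}G'(t)=e^{-\beta_+t}\widehat f_n(t)\,\frac{\chi(t)}{1+\chi(t)}$$
is nonnegative and nonincreasing on $[a,x]$. Let $T$ have density proportional to $e^{\beta_+t}$ on $[a,x]$, and let $p$ be its distribution function. It follows that
$$G(t)-G(a)\ge p(t)\{G(x)-G(a)\}\ge 0,\qquad t\in[a,x].$$
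With $\ell=\min(x-a,1/\beta_+)$,
$$\int_a^xp=E(x-T)\ge E(x-T\mid x-T\le\ell)\ge\frac{\ell}{2e}.$$

Since $\varphi_0'\ge\beta$ to the left of $m$, we have $F(t)\le F(x)e^{-\beta_+(x-t)}$ for $t\le x$. Hence $\int_a^xF^\gamma\le\ell F(x)^\gamma/\gamma$. Now $Y_n(x)\ge0=Y_n(a)$ gives
$$\frac{\ell}{2e}\{G(x)-G(a)\}\le\int_a^x\{\mathbb F_n-F-G(a)\}\le2\eta\bar F(a)^\gamma\int_a^xF^\gamma,$$
and (2.2) follows.

*Step 2.* Put $q=\bar F(a)$ and $\epsilon=\eta q^{\gamma-1}$. Regard $G$ and $\chi$ as functions of $s=\log(q/\bar F)$, so that $dG=q\chi e^{-s}ds$. Write $s_x,s_m,s_b$ for the values of $s$ at $x,m,b$. The original variable is a concave increasing function of $s$. Thus $\chi$ is still convex and nonincreasing on $[0,s_m]$.

If $s_x\le3$, then $q\le e^3\bar F(x)$ and (2.2) suffices. So suppose that $s_x>3$ and $G(s_x)>0$. We have $G(0)\ge-\epsilon q$, and $G\le K_1\epsilon q$ on $[0,s_m]$. Therefore
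$$(1-e^{-1})\chi(1)\le(K_1+1)\epsilon,\qquad 0<G(s_x)\le K_1\epsilon q+q\chi(2)(e^{-2}-e^{-s_x}).$$
Hence $\chi(1)\le K\epsilon$ and $\chi(2)\ge-K\epsilon$, with $K$ depending only on $\gamma$. By convexity, $\chi(s)\ge-K\epsilon s$ on $[2,s_m]$. This extends to $[2,s_b]$ because $\chi\ge\chi(s_m)$. Consequently
$$G(s_x)\le G(s_b)+K\epsilon q(1+s_x)e^{-s_x}\le\eta\bar F(x)^\gamma\Big\{1+K\sup_{s\ge0}(1+s)e^{-(1-\gamma)s}\Big\}.$$
Since $F(x)\ge1-e^{-3}$, the proof is complete. □

The next lemma controls the observations near the ends of the sample.

**Lemma 2.2.** *For i.i.d. data from $f_0$, both $-\log\widehat F_n(X_{(2)})$ and $-\log\{1-\widehat F_n(X_{(n-1)})\}$ are $O_p(\log n)$.*

*Proof of Lemma 2.2.* By reflection we need only treat the first quantity. Let $\tau=X_{(m+1)}$ be the second knot, let $\ell=\tau-X_{(1)}$, and let $\beta$ be the slope of $\widehat\varphi_n$ on $[X_{(1)},\tau]$. By (2.1), $1/n\le\widehat F_n(\tau)\le2m/n$. If $\beta>0$, then (2.1) also gives
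$$\frac1n\sum_{i\le m}(\tau-X_{(i)})=\int_{X_{(1)}}^\tau\widehat F_n\le\frac{\widehat F_n(\tau)}\beta\le\frac{2m}{n\beta}.$$
Put $U_{(i)}=F_0(X_{(i)})$. Concavity of $\log F_0$ yields
$$\frac{\tau-X_{(i)}}{\ell}\ge\frac{\log(U_{(m+1)}/U_{(i)})}{\log(1/U_{(1)})}.$$
Summing over $i\le m$, we obtain
$$\beta_+\ell\le\frac{2\log(1/U_{(1)})}{m^{-1}\sum_{i\le m}i\log(U_{(i+1)}/U_{(i)})}.$$
The variables $i\log(U_{(i+1)}/U_{(i)})$ are i.i.d. standard exponential. The infimum of the running means of an infinite sequence of such variables is almost surely positive. Hence $\beta_+\ell=O_p(\log n)$.

Finally,
$$\widehat F_n(X_{(2)})\ge\widehat F_n(\tau)e^{-\beta_+\ell}\,\frac{X_{(2)}-X_{(1)}}{\ell}\ge\frac{e^{-\beta_+\ell}(U_{(2)}-U_{(1)})}{n\ell\sup f_0}.$$
Both $\ell$ and $-\log(U_{(2)}-U_{(1)})$ are $O_p(\log n)$, which proves the lemma. □

### 2.3 Limiting behaviour on linear pieces

**Definition 2.3.** A *gap function* of $B\in\mathcal B$ is a function $Y\ge0$ that vanishes outside the linear pieces and has the following properties on each linear piece $J$.

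1. $Y\in C^1(J)$, $Y'/w$ is bounded, and $Y$ and $Y'$ tend to zero at both ends of $J$.
2. $(B-Y')'=f_0h$ for a concave function $h$ on $J$.
3. $h$ is affine on every subinterval on which $Y>0$.

**Lemma 2.4.** *Each $B\in\mathcal B$ has at most one gap function.*

*Proof of Lemma 2.4.* Let $(Y_1,h_1)$ and $(Y_2,h_2)$ be two solutions on $J=(a,b)$, and write $f_0(x)=Ce^{2\kappa x}$ there. At least one endpoint is finite. By reflection we take it to be $a$.

Put $Y=Y_2-Y_1$ and $\mu_i=-h_i''$. The measure $\mu_i$ is nonnegative and is carried by $\{Y_i=0\}$. Hence, as measures,
$$Y\,(Y''/f_0)''=(Y_2-Y_1)(\mu_2-\mu_1)=-Y_2\mu_1-Y_1\mu_2\le0.$$
In terms of $Z=e^{-\kappa x}Y$, this reads $Z(Z''''-2\kappa^2Z''+\kappa^4Z)\le0$. Define
$$Q=(Z')^2-ZZ''+\kappa^2Z^2.$$
Differentiating twice in the sense of distributions gives
$$Q''\ge(Z'')^2+2\kappa^2(Z')^2+\kappa^4Z^2\ge\tfrac23\kappa^2|Q|.\tag{2.3}$$
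In particular $Q$ is convex. Integration by parts gives
$$\int_s^tQ=\int_s^t\{2(Z')^2+\kappa^2Z^2\}-[ZZ']_s^t.\tag{2.4}$$
Since $Z$ and $Z'$ tend to zero at $a$, (2.4) shows that $\int_a^tQ=o(t-a)$ as $t\downarrow a$. By convexity, $Q(a+)=0$.

If $b<\infty$, then likewise $Q(b-)=0$, so $Q\le0$. Applying (2.4) to the whole interval gives $Z=0$.

If $b=\infty$, then $\kappa<0$, and property 1 gives $|Z|+|Z'|=O(e^{|\kappa|x/3})$. So $\int_a^tQ=O(e^{2|\kappa|t/3})$ by (2.4). Suppose that $Q(t_0)>0$ for some $t_0$. Then $Q$ increases after $t_0$, and (2.3) gives
$$Q(t)\ge Q(t_0)\cosh\{\sqrt{2/3}\,|\kappa|(t-t_0)\}.$$
This is impossible because $\sqrt{2/3}>2/3$. Thus $Q\le0$, and by convexity $Q$ is nonincreasing. If $Q(t_0)<0$, then (2.3) bounds $Q''$ below by a positive constant on $(t_0,\infty)$, which is also impossible. Hence $Q=0$, and (2.3) gives $Z=0$. □

**Lemma 2.5.** *Every $B\in\mathcal B$ has a gap function $Y[B]$. It is Lipschitz, and $|Y[B]'|\le K\|B\|w$ almost everywhere. If $\int|g|w<\infty$, then*
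$$\int gY_n'\to\int g\,Y[B]'\tag{2.5}$$
*along every sequence of samples with $n\to\infty$ and $\|B_n-B\|\to0$. The map $B\mapsto\int gY[B]'$ is continuous and positively homogeneous.*

*Proof of Lemma 2.5.* Take such a sequence. Lemma 2.1 shows that $\|H_n\|$ is bounded and that $|Y_n'|\le K\|B_n\|w$. The function $w$ is bounded and integrable, and $Y_n$ vanishes outside the range of the data. Hence every subsequence has a further subsequence along which $Y_n$ converges uniformly to some $Y\ge0$. This limit satisfies $|Y'|\le K\|B\|w$, vanishes outside $\mathcal X$, and tends to zero at $\pm\infty$. We show that $Y$ is a gap function of $B$.

*Points outside the linear pieces.* Every such point $x_0$ in the closure of $\mathcal X$ is a limit of knots. For an endpoint of $\mathcal X$, use $X_{(1)}$ or $X_{(n)}$. If the claim failed at some $x_0\in\mathcal X$, then along a subsequence $\widehat\varphi_n$ would be affine on a fixed neighbourhood of $x_0$. Since $\widehat F_n\to F_0$ uniformly, the mean value theorem shows that these affine functions are bounded there. Any of their limit points equals $\varphi_0$, so $x_0$ would lie in a linear piece. This proves the claim, and (2.1) gives $Y(x_0)=0$.

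*Properties 2 and 3.* On a linear piece $J$ the function $h_n=\sqrt n(\widehat\varphi_n-\varphi_0)$ is concave, and
$$H_n'=f_0\sqrt n\,(e^{h_n/\sqrt n}-1).\tag{2.6}$$
Since $H_n$ is bounded, every compact subinterval of $J$ of positive length contains points $x_n$ with $h_n(x_n)=O(1)$. By concavity, $h_n$ is locally uniformly bounded. Along a further subsequence it converges locally uniformly to a concave function $h$. Then $H_n$ converges locally uniformly to $H=B-Y'$, and $H'=f_0h$. A compact interval on which $Y>0$ eventually contains no knot, so $h$ is affine on it.

*Property 1.* It remains to show that $Y'\to0$ at a finite endpoint. By reflection consider a left endpoint $a$. The function $H$ is bounded and $H'$ is bounded above near $a$, so $Y'(a+)$ exists. It is nonnegative because $Y\ge0=Y(a)$.

Suppose that $Y'(a+)>0$. Then $Y>0$ on some interval $(a,a+2\delta]\subset J$. Let $\tau_n$ be the last knot before $a+\delta$. Then $\tau_n\to a$, and eventually $\widehat\varphi_n$ is affine on $[\tau_n,a+2\delta]$. So $h_n$ is convex on this interval and bounded at $a+\delta$ and $a+2\delta$. It is therefore bounded below on $[\tau_n,a+\delta]$. By (2.6),
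$$H_n(x)\ge H_n(\tau_n)-K(x-\tau_n),\qquad x\in[\tau_n,a+\delta].$$
By (2.1), $H_n(\tau_n)\to B(a)$. Hence $H(a+)\ge B(a)$, which contradicts $Y'(a+)>0$.

*Conclusion.* By Lemma 2.4 the whole sequence $Y_n$ converges uniformly to $Y[B]$. This gives (2.5) for step functions $g$, and then for all $g$ by approximation in $L_1(w\,dx)$.

The weak limit of $B_n$ has full support. So for every $B\in\mathcal B$, every $\delta>0$ and all large $n$, some sample has $\|B_n-B\|<\delta$. Thus $Y[B]$ exists for every $B$.

For continuity, let $B^{(l)}\to B$. Choose samples of sizes $n_l\uparrow\infty$ such that $\|B_{n_l}-B^{(l)}\|$ and $|\int g(Y_{n_l}'-Y[B^{(l)}]')|$ are both below $1/l$, and apply (2.5). Homogeneity follows from Definition 2.3 and uniqueness. □

## 3 Main theorem and proof

### 3.1 Define estimators

Let $X_1,\dots,X_n$ be i.i.d. from (1.1), where the $f_{0j}$ are arbitrary log-concave densities and $\theta_0\in\Theta\subset\mathbb R^k$. The objects of Section 2 for the $j$th coordinate carry a subscript $j$.

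Put $U_{ij}=F_{0j}(X_{ij})$ and $\widehat U_{ij}=\widehat F_{nj}(X_{ij})$. At the two extreme observations of each coordinate, $\widehat F_{nj}$ equals 0 or 1, where $\log c$ need not be defined. As in the code of Boonpatcharanon [2019, Appendix A.3.4], we replace these two values of $\widehat U_{ij}$ by $1/(n+1)$ and $n/(n+1)$.

Let $\widehat\theta_n$ be a measurable maximizer of $\sum_i\log c(\widehat U_i;\theta)$ over $\Theta$. Define
$$\widehat f_n(x)=c\big(\widehat F_{n1}(x_1),\dots,\widehat F_{nd}(x_d);\widehat\theta_n\big)\prod_{j=1}^d\widehat f_{nj}(x_j)$$
on the open box spanned by the data, and $\widehat f_n=0$ elsewhere.

### 3.2 Main theoretical results

We use the logit coordinates $\xi_j=\log\{u_j/(1-u_j)\}$ and write $\lambda(\xi,\theta)=\log c(u;\theta)$. Dots denote derivatives in $\theta$. The conditions are listed in Section 3.2.5. The main one, (C2), says that $\lambda$ and its derivatives up to order two grow at most polynomially in $\xi$.

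Let $E_\theta$ denote expectation when $U\sim c(\cdot;\theta)$, and let $E=E_{\theta_0}$. Inside expectations and empirical means, $U_j$ is the $j$th coordinate of a generic observation. Under every $\theta$ the coordinates of $\xi$ are standard logistic. Hölder's inequality therefore gives, for every $p$,
$$\sup_\theta E_\theta\big[(1+|\xi|)^pv(U_j)^{-2/3}\big]<\infty.\tag{3.1}$$
For $\theta$ in the interior of $\Theta$ we also have
$$E_\theta[\dot\lambda\mid U_j]=0,\qquad E_\theta\ddot\lambda=-E_\theta\dot\lambda\dot\lambda^T,\qquad E_\theta[\partial_{\xi_j}\lambda\mid U_j]=0.\tag{3.2}$$
The first two identities follow by differentiating $\int g(u_j)c(u;\theta)\,du$ in $\theta$ for bounded $g$. This is allowed because (C2) and (3.1) make the integrals outside large compact sets uniformly small. For the third, note that $\int g(u_j)\partial_{u_j}c\,du=-\int g'=0$ for smooth $g$ with compact support in $(0,1)$.

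Let $\psi(u)=\partial_\theta\log c(u;\theta_0)$, $\psi_j=\partial_{u_j}\psi$ and $I=E\psi\psi^T$. Define
$$\omega_j(u)=E[\psi_j(U)\mid U_j=u],\qquad W_j(t)=\int_0^1(\mathbb 1_{t\le u}-u)\,\omega_j(u)\,du,\qquad V_j=W_j\circ F_{0j}.$$
By (3.1), $\int|V_j'|w_j=\int_0^1|\omega_j|v^{1/3}<\infty$. Minkowski's inequality then shows that $W_j\in L_2(0,1)$. Put
$$\iota(u)=I^{-1}\Big\{\psi(u)+\sum_{j=1}^dW_j(u_j)\Big\},\qquad R_j(B)=\int V_j'\,Y_j[B]',\quad B\in\mathcal B_j.$$
The function $\iota$ is the influence function of the rank-based estimator of Genest et al. [1995].

Finally, let $P$ be the law of one observation, let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and let $\mathbb G$ be the $P$-Brownian bridge. Put $\mathbb B_j(t)=\mathbb G\mathbb 1_{x_j\le t}$ and $\mathbb B=(\mathbb B_1,\dots,\mathbb B_d)$.

#### 3.2.1 Consistency

Write $\xi_i$ and $\widehat\xi_i$ for the logit vectors of the $i$th observation $(U_{ij})_j$ and of $(\widehat U_{ij})_j$.

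**Theorem 3.1.** *Assume (C1) and (C2). If $g(\xi,\theta)$ is continuous and grows at most polynomially in $\xi$, uniformly in $\theta$, then*
$$\sup_{\theta\in\Theta}\Big|\frac1n\sum_ig(\widehat\xi_i,\theta)-Eg(\xi,\theta)\Big|=o_p(1).\tag{3.3}$$
*Moreover, $\widehat\theta_n\to\theta_0$ in probability.*

*Proof of Theorem 3.1.* Call an index $i$ *central* if $\min_jv(U_{ij})\ge n^{-2/3}$. There are $O_p(n^{1/3})$ other indices, and with probability tending to one they include the extremes of every coordinate. By Lemma 2.2, $\max_i(|\xi_i|+|\widehat\xi_i|)=O_p(\log n)$. Hence
$$\sum_{i\text{ not central}}\sup_\theta\big\{|g(\widehat\xi_i,\theta)|+|g(\xi_i,\theta)|\big\}=O_p(n^{1/3}\log^Kn)=o_p(\sqrt n).\tag{3.4}$$

Lemma 2.1 gives $\|H_{nj}\|=O_p(1)$. So $|\widehat U_{ij}-U_{ij}|/v(U_{ij})=O_p(n^{-1/18})$ uniformly over central $i$. By the mean value theorem, and with the same uniformity,
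$$\widehat\xi_{ij}-\xi_{ij}=\{1+o_p(1)\}\frac{H_{nj}(X_{ij})}{\sqrt n\,v(U_{ij})}=o_p(1).\tag{3.5}$$

Define
$$g^{[\delta]}(\xi)=\sup_{\theta\in\Theta,\ |e|\le\delta}|g(\xi+e,\theta)-g(\xi,\theta)|.$$
By dominated convergence, $Eg^{[\delta]}\to0$ as $\delta\to0$. Thus (3.4) and (3.5) allow us to replace $\widehat\xi_i$ by $\xi_i$ in (3.3), and the uniform law of large numbers applies.

Now take $g=\lambda$. By (C1), the continuous function $E\lambda(\xi,\cdot)$ has $\theta_0$ as its unique maximizer on the compact set $\Theta$. Consistency follows. □

#### 3.2.2 Limiting distribution

**Theorem 3.2.** *Assume (C1)–(C3). For arbitrary log-concave marginals,*
$$\sqrt n(\widehat\theta_n-\theta_0)=\mathbb G_n\iota+I^{-1}\sum_{j=1}^d\int V_j'Y_{nj}'+o_p(1)\ \xrightarrow{d}\ L:=\mathbb G\iota+I^{-1}\sum_{j=1}^dR_j(\mathbb B_j).$$
*If all marginals are strictly log-concave, then $L\sim N(0,E\iota\iota^T)$.*

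No differentiability or lower bound on curvature is required of the marginals. We call $\widehat\theta_n$ *asymptotically linear* if $\sqrt n(\widehat\theta_n-\theta_0)=\mathbb G_ng+o_p(1)$ for some $g\in L_2(P)$.

**Theorem 3.3.** *Assume (C1)–(C3). Then $\widehat\theta_n$ is asymptotically linear if and only if, for every $j$, the function $V_j$ is affine on each linear piece of $f_{0j}$. In that case its influence function is $\iota$.*

For Gaussian copulas we can decide normality itself. Call a coordinate *dependent* if it is not independent of the vector of remaining coordinates.

**Theorem 3.4.** *Let $c$ be the Gaussian copula with correlation matrix $\Sigma(\theta)=\mathrm{Id}+\sum_{m=1}^k\theta_mA_m$, where the $A_m$ are linearly independent symmetric matrices with zero diagonal. Let $\Theta$ be a compact set on which $\Sigma$ is positive definite, with $\theta_0$ in its interior. Then $L$ is normal if and only if every dependent coordinate has a strictly log-concave density. Otherwise $\theta_0^TIL$ has negative mean, and its law is not symmetric about any point.*

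Theorem 3.4 includes the unrestricted and the equicorrelated models in every dimension. For $d=2$ and nonzero correlation, a single uniform, exponential or Laplace marginal makes the limit non-normal and biases it towards independence. Uniform marginals satisfy (LC), so that condition does not ensure normality.

We need one more lemma.

**Lemma 3.5.** *Under (C2), the law of $\mathbb B$ has full support in $\prod_j\mathcal B_j$.*

*Proof of Lemma 3.5.* The support of a centred Gaussian measure on a separable Banach space is a closed linear subspace [Bogachev, 1998]. So it suffices to show that a continuous linear functional that vanishes almost surely at $\mathbb B$ is zero.

Such a functional has the form $\sum_j\int(B_j/w_j)\,d\nu_j$, with finite signed measures $\nu_j$ on $\mathcal X_j$. At $\mathbb B$ it equals $\mathbb G\sum_jg_j(x_j)$, where
$$g_j(x)=\int\{\mathbb 1_{x\le t}-F_{0j}(t)\}\,w_j(t)^{-1}d\nu_j(t).$$
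Since $c>0$, it follows that $\sum_jg_j(x_j)=0$ almost everywhere on $\prod_j\mathcal X_j$. Each $g_j$ is then almost everywhere constant, so $\nu_j=0$. □

*Proof of Theorem 3.2.* We first show that
$$n^{-1/2}\sum_i\{\dot\lambda(\widehat\xi_i,\theta_0)-\dot\lambda(\xi_i,\theta_0)\}=\sum_j\mathbb P_n(\psi_jH_{nj})+o_p(1).\tag{3.6}$$
The non-central terms on the left are negligible by (3.4). Those on the right are negligible because $\|H_{nj}\|=O_p(1)$, $P(|\psi_j|w_j)<\infty$, and the probability of being non-central tends to zero.

Let $g_j=\partial_{\xi_j}\dot\lambda(\cdot,\theta_0)$, so that $\psi_j=g_j/v(u_j)$. Fix $\delta\in(0,1)$. By (3.5), with probability tending to one the central terms of the two sides differ by at most
$$\sum_j\|H_{nj}\|\;\mathbb P_n\Big[v(U_j)^{-2/3}\big\{2g_j^{[\delta]}(\xi)+\delta|g_j(\xi)|\big\}\Big].$$
By (3.1), the expectation of the bracket tends to zero with $\delta$. This proves (3.6).

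Next we replace $\mathbb P_n$ by $P$ in (3.6). Let $\psi_j^M=\psi_j\mathbb 1_{|\psi_j|\le M}$. By Fubini's theorem,
$$(\mathbb P_n-P)(\psi_j^MH_{nj})=\int(\widehat f_{nj}-f_{0j})(t)\;\mathbb G_n(\psi_j^M\mathbb 1_{x_j\ge t})\,dt.$$
This is $o_p(1)$, because the functions $\psi_j^M\mathbb 1_{x_j\ge t}$ form a Donsker class and $\|\widehat f_{nj}-f_{0j}\|_1=o_p(1)$ [Dümbgen and Rufibach, 2009, Corollary 4.2]. The contribution of $\psi_j-\psi_j^M$ is at most
$$\|H_{nj}\|\,(\mathbb P_n+P)(|\psi_j-\psi_j^M|w_j),$$
and the mean of the second factor tends to zero as $M\to\infty$. Since $H_{nj}=B_{nj}-Y_{nj}'$, we conclude that
$$\mathbb P_n(\psi_jH_{nj})=\int\omega_j(F_{0j})H_{nj}\,dF_{0j}+o_p(1)=\mathbb G_nW_j+\int V_j'Y_{nj}'+o_p(1).$$

With probability tending to one, $\widehat\theta_n$ solves the score equation. By (3.3) with $g=\ddot\lambda$, together with (3.2),
$$0=n^{-1/2}\sum_i\dot\lambda(\widehat\xi_i,\theta_0)-\{I+o_p(1)\}\sqrt n(\widehat\theta_n-\theta_0).$$
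This proves the expansion.

A finite union of Donsker classes is Donsker, so $(\mathbb G_n\iota,B_{n1},\dots,B_{nd})$ converges weakly to $(\mathbb G\iota,\mathbb B)$ in the weighted norms. Lemma 2.5 supplies the hypothesis of the extended continuous mapping theorem [van der Vaart and Wellner, 1996, Theorem 1.11.1], which gives the limit $L$. If there are no linear pieces, every gap function is zero. □

*Proof of Theorem 3.3.* The derivative of a gap function vanishes almost everywhere outside the linear pieces and integrates to zero over each of them. So if $V_j$ is affine on each piece, then $R_j\equiv0$. Hence $\int V_j'Y_{nj}'=o_p(1)$, which proves sufficiency.

Conversely, suppose that $\widehat\theta_n$ is asymptotically linear with influence function $g$. Joint weak convergence gives $\sum_jR_j(\mathbb B_j)=I\,\mathbb G(g-\iota)$ almost surely. The same identity holds for $-\mathbb G$, which has the same law. Adding the two, we get $\sum_j\{R_j(\mathbb B_j)+R_j(-\mathbb B_j)\}=0$ almost surely. By continuity and Lemma 3.5,
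$$R_j(B)+R_j(-B)=0\qquad\text{for all }B\in\mathcal B_j.\tag{3.7}$$

Fix a linear piece $J$ of $f_{0j}$ and a point $t\in J$. Let $e_t$ be the residual of $(x-t)_+$ after projection on the affine functions in $L_2(J,f_{0j})$. Put
$$B(x)=\int_{-\infty}^xe_t\mathbb 1_J\,dF_{0j}.$$
By the Cauchy–Schwarz inequality $|B|\le Kv(F_{0j})^{1/2}$, so $B\in\mathcal B_j$. Since $-e_t$ is concave, $Y_j[-B]=0$.

Now let $Y(x)=\int_{-\infty}^xB$. By orthogonality, $Y$ and $Y'$ vanish outside $J$ and tend to zero at its ends. Since $Y''=e_tf_{0j}$ and $e_t$ is convex, $Y$ is convex on an initial and a final segment of $J$ and concave in between. Hence $Y\ge0$, and $Y=Y_j[B]$ with $h=0$. By (3.7) and Fubini's theorem,
$$0=R_j(B)=\int V_j'B=-\int_JV_je_t\,dF_{0j}.$$
Thus the residual of $V_j$ after projection on the affine functions is orthogonal to $(x-t)_+$ for every $t\in J$. Differentiating twice in $t$ shows that this residual is zero. □

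*Proof of Theorem 3.4.* Let $\Sigma=\Sigma(\theta_0)$, $\Omega=\Sigma^{-1}$ and $z_j=\Phi^{-1}(u_j)$. Condition (C1) is immediate, and (C2) is checked in Section 3.2.4. Condition (C3) holds because $I_{lm}=\frac12\operatorname{tr}(\Omega A_l\Omega A_m)$ is the Gram matrix of linearly independent matrices.

The $m$th component of $\psi$ is $\frac12z^T\Omega A_m\Omega z-\frac12\operatorname{tr}(\Omega A_m)$. Since $E[z_l\mid z_j]=\Sigma_{lj}z_j$, the $m$th component of $W_j$ is $-\frac12(\Omega A_m)_{jj}(z_j^2-1)$. If coordinate $j$ is not dependent, then $(\Omega A_m)_{jj}=0$ and $W_j=0$. Theorem 3.3 now gives the "if" part.

Suppose next that some dependent coordinate has a linear piece. We have
$$\theta_0^TW_j=\alpha_j(z_j^2-1),\qquad\alpha_j=\tfrac12(\Omega_{jj}-1)\ge0,$$
and $\alpha_j>0$ exactly when coordinate $j$ is dependent.

*The sign of the nonlinear term.* On a linear piece of $f_{0j}$ with slope $\beta$, the function $z=\Phi^{-1}\circ F_{0j}$ satisfies
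$$(z^2/2)''=z'\{(1+z^2)z'+\beta z\}.$$
This is positive if $\beta z\ge0$. If $z>0>\beta$, log-concavity gives $f_{0j}\ge|\beta|(1-F_{0j})$. The standard bound on Mills' ratio then gives
$$z'\ge|\beta|\,\frac{1-\Phi(z)}{\Phi'(z)}>\frac{|\beta|z}{1+z^2}.$$
The remaining case follows by reflection. So $(z^2)''>0$ on every linear piece.

Define $\rho(B)=\sum_j\theta_0^TR_j(B_j)$. By Fubini's theorem,
$$\rho(B)=-\sum_j\alpha_j\sum_J\int_J(z_j^2)''\,Y_j[B_j]\le0,\tag{3.8}$$
where $J$ runs over the linear pieces of $f_{0j}$.

*A direction in which $\rho$ is negative.* Write $T=\theta_0^TIL=N+\rho(\mathbb B)$, where $N=\mathbb G(\theta_0^TI\iota)$ has variance $\sigma^2$. By (3.2),
$$E[\theta_0^TI\iota\mid U_j]=\Big(\sum_l\alpha_l\Sigma_{lj}^2\Big)(z_j^2-1).\tag{3.9}$$
In particular $\sigma>0$. Decompose $\mathbb B=N\bar B+\mathbb B^\perp$, where $\bar B=\sigma^{-2}E[N\mathbb B]$ and $\mathbb B^\perp$ is Gaussian and independent of $N$.

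The ratio $\bar B_j'/f_{0j}$ equals $\sigma^{-2}$ times (3.9). On a linear piece of a dependent coordinate it is therefore strictly convex. By property 2 of Definition 2.3, $Y_j[\bar B_j]$ cannot vanish identically there. Hence $\rho(\bar B)<0$ by (3.8).

By continuity, there are $\delta>0$ and $\eta\in(0,1)$ such that $\rho\le-\eta$ on the closed ball of radius $\delta$ about $\bar B$. By Lemma 2.5, $\rho(\mathbb B)$ is integrable. Lemma 3.5 and (3.8) then give $ET<0$.

*The two tails.* Suppose that $T>t>0$. Then $N>t$. By homogeneity, either $\|\mathbb B^\perp\|>\delta t$ or $T\le(1-\eta)N$. Hence
$$\Pr(T>t)\le\Pr(N>t)\Pr(\|\mathbb B^\perp\|>\delta t)+\Pr\{(1-\eta)N>t\}.$$
By Fernique's theorem, $\|\mathbb B^\perp\|$ has a sub-Gaussian tail. Also $T\le N$. Therefore
$$\limsup_{t\to\infty}\frac{\log\Pr(T>t)}{t^2}<-\frac1{2\sigma^2}\le\liminf_{t\to\infty}\frac{\log\Pr(T<-t)}{t^2}.$$
So $T$ is not symmetric about any point, and $L$ is not normal. □

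#### 3.2.3 Rate of convergence

Write $\mathrm{KL}(f,g)=\int f\log(f/g)$.

**Theorem 3.6.** *Assume (C1)–(C3). For arbitrary log-concave marginals the following hold.*

1. *For every $\epsilon>0$,*
$$\mathrm{KL}(\widehat f_n,f_0)=\sum_{j=1}^d\mathrm{KL}(\widehat f_{nj},f_{0j})+O_p(n^{-1+\epsilon}).$$
*In particular $\mathrm{KL}(\widehat f_n,f_0)=O_p(n^{-4/5})$, so the Hellinger and $L_1$ errors are $O_p(n^{-2/5})$.*

2. *We have*
$$\|\widehat f_n-f_0\|_1\le\sum_{j=1}^d\|\widehat f_{nj}-f_{0j}\|_1+O_p(n^{-1/2}).$$
*If every $\log f_{0j}$ is piecewise linear on its support with finitely many pieces, then $\|\widehat f_n-f_0\|_1=O_p(n^{-1/2})$.*

*Proof of Theorem 3.6.* By Theorem 3.2, $\widehat\theta_n-\theta_0=O_p(n^{-1/2})$. We may assume that the segment joining these points lies in the interior of $\Theta$.

*Part 1.* Given the data, let $X^*$ have density $\widehat f_n$, and let $E^*$ denote the corresponding expectation. Put
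$$\xi_j^*=\operatorname{logit}\widehat F_{nj}(X_j^*),\qquad\Delta_j=\operatorname{logit}F_{0j}(X_j^*)-\xi_j^*.$$
Then
$$\mathrm{KL}(\widehat f_n,f_0)-\sum_j\mathrm{KL}(\widehat f_{nj},f_{0j})=E^*\{\lambda(\xi^*,\widehat\theta_n)-\lambda(\xi^*+\Delta,\theta_0)\}.$$
Expand about $(\xi^*,\widehat\theta_n)$. Since $\Delta_j$ is a function of $\xi_j^*$, the linear terms have mean zero by (3.2). By (C2), the remainder is at most
$$K(1+|\xi^*|)^K(1+|\Delta|)^K\big(|\Delta|^2+|\widehat\theta_n-\theta_0|^2\big).$$
By Hölder's inequality, with the exponent on the $\Delta$ terms close to one, it suffices to prove that
$$E^*|\Delta_j|^p=O_p(n^{-1+\epsilon})\qquad\text{for all }p\ge2\text{ and }\epsilon>0.\tag{3.10}$$

Take $\gamma<1/2$, and put $\eta=\|\widehat F_{nj}-F_{0j}\|_\gamma$ and $\tau=(2\eta)^{1/(1-\gamma)}$. Lemma 2.1 gives $\tau=O_p(n^{-1/(2-2\gamma)})$. Let $u=\widehat F_{nj}(X_j^*)$, which is uniform, and let $u_0=F_{0j}(X_j^*)$. Then
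$$|v(u)-v(u_0)|\le|u-u_0|\le\eta v(u_0)^\gamma.$$

If $v(u_0)\ge\tau$, then $v$ lies between $v(u_0)/2$ and $3v(u_0)/2$ on the segment from $u_0$ to $u$. Hence $|\Delta_j|\le\{\tau/v(u_0)\}^{1-\gamma}\le1$, and
$$|\Delta_j|^p\le\min\Big[1,\Big\{\frac{3\tau}{2v(u)}\Big\}^{2-2\gamma}\Big].$$
The integral of this bound over $u$ is at most $K\tau$, because $2-2\gamma>1$.

If $v(u_0)<\tau$, then $v(u)<3\tau/2$, and this event has probability at most $6\tau$. Since $X_j^*$ lies in the range of the data, $|\Delta_j|\le|\xi_j^*|+\max_i|\xi_{ij}|$, where the maximum is $O_p(\log n)$. This case therefore contributes $O_p(n^{-1/(2-2\gamma)}\log^pn)$. Taking $\gamma$ close to $1/2$ proves (3.10).

Finally, $\mathrm{KL}(\widehat f_{nj},f_{0j})\le\mathbb P_n\log(\widehat f_{nj}/f_{0j})$ [Kim et al., 2018, Section 1]. The right side is $O_p(n^{-4/5})$ for every log-concave $f_{0j}$ [Doss and Wellner, 2016, Corollary 3.2].

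*Part 2.* For $t\in[0,1)$ put
$$F_{tj}=(1-t)F_{0j}+t\widehat F_{nj},\qquad\theta_t=(1-t)\theta_0+t\widehat\theta_n.$$
Let $p_t$ be the density with copula $c(\cdot;\theta_t)$ and marginal densities $f_{tj}=F_{tj}'$. Then
$$\partial_t\log p_t=(\widehat\theta_n-\theta_0)^T\dot\lambda+\sum_j\partial_{\xi_j}\lambda\;\frac{\widehat F_{nj}-F_{0j}}{v(F_{tj})}+\sum_j\frac{\widehat f_{nj}-f_{0j}}{f_{tj}}.$$
By concavity, $v(F_{tj})\ge(1-t)v(F_{0j})$. Integrating against $p_t$ and using (3.1), we obtain
$$\|\partial_tp_t\|_1\le K|\widehat\theta_n-\theta_0|+\frac{K}{\sqrt n\,(1-t)^{1/3}}\sum_j\|H_{nj}\|+\sum_j\|\widehat f_{nj}-f_{0j}\|_1.$$
As $t\to1$, $p_t\to\widehat f_n$ on the open box spanned by the data, and hence in $L_1$ by Scheffé's argument. Integration over $t$ proves the inequality.

For the last claim we use an observation of Kim et al. [2018]: the set $\{\widehat f_{nj}>f_{0j}\}$ meets each linear piece in an interval. If $f_{0j}$ consists of $m_j$ pieces, then by Lemma 2.1
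$$\|\widehat f_{nj}-f_{0j}\|_1\le4m_j\|\widehat F_{nj}-F_{0j}\|_\infty=O_p(n^{-1/2}).\qquad\square$$

#### 3.2.4 Support for the proofs

We verify (C2) for the six families used by Boonpatcharanon [2019], with $\Theta$ a compact subset of the stated range. Call a $C^2$ function of $(\xi,\theta)$ *tempered* if it satisfies the bounds in (C2). Sums and products of tempered functions are tempered. So are $u_j$, $\log u_j$ and $\log(1-u_j)$. Primes below denote derivatives in $\xi_j$.

* **Gaussian** (any $d$, with $\Sigma(\theta)$ smooth and positive definite). For $z=\Phi^{-1}(u)$, the derivative $z'=v(u)/\Phi'(z)$ is bounded, and $z''=(1-2u)z'+z(z')^2$. So $z$ is tempered, and $\lambda$ is quadratic in $z$.

* **t** (as for the Gaussian, with fixed degrees of freedom $\nu$). The quantile $q=t_\nu^{-1}(u)$ satisfies $|q'|+|q''|\le K(1+|q|)$. Hence $\log(1+q^T\Sigma^{-1}q/\nu)$ and $\log(1+q_j^2/\nu)$ have bounded first and second derivatives. Up to a smooth function of $\theta$, $\lambda$ is a linear combination of these.

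* **Clayton** (any $d$, $\theta>0$). Put $s_j=-\theta\log u_j$ and $S=\sum_je^{s_j}-d+1$. Then
$$\lambda=\sum_{j<d}\log(1+j\theta)+(1+1/\theta)\sum_js_j-(d+1/\theta)\log S.$$
Since $S\ge\max_je^{s_j}$, the first and second derivatives of $\log S$ in $s$ are bounded.

* **Gumbel** ($d=2$, $\theta>1$). The functions $s_j=\log(-\log u_j)$ have bounded first and second derivatives. Put $S=(e^{\theta s_1}+e^{\theta s_2})^{1/\theta}$. Then $\log S$ is tempered, and so is $S$ because $S\le-\log(u_1u_2)$. Now use
$$\lambda=-S-\log(u_1u_2)+(\theta-1)(s_1+s_2)+(1-2\theta)\log S+\log(S+\theta-1).$$

* **Joe** ($d=2$, $\theta>1$). Put $s_j=\theta\log(1-u_j)$ and $S=e^{s_1}+e^{s_2}-e^{s_1+s_2}$. Since $\max_je^{s_j}\le S\le1$, both $S$ and $\log S$ are tempered. Now use
$$\lambda=(1/\theta-2)\log S+(1-1/\theta)(s_1+s_2)+\log(S+\theta-1).$$

* **Frank** ($d=2$, $\theta\ne0$). The density is smooth and positive on the closed unit square.

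#### 3.2.5 Regularity conditions

**(C1)** $\Theta\subset\mathbb R^k$ is compact, $\theta_0$ is an interior point, and $c(\cdot;\theta)\ne c(\cdot;\theta_0)$ for $\theta\ne\theta_0$.

**(C2)** $c$ is positive on $(0,1)^d$, and $\lambda$ is twice continuously differentiable on a neighbourhood of $\mathbb R^d\times\Theta$. For some $K$, the function $\lambda$ and all its partial derivatives in $(\xi,\theta)$ of order one and two are bounded in absolute value by $K(1+|\xi|)^K$ on $\mathbb R^d\times\Theta$.

**(C3)** The information matrix $I$ is nonsingular.

## 4 Further research

Theorem 3.3 characterizes asymptotic linearity for every family satisfying (C1)–(C3). We have proved that failure of linearity forces a non-normal limit only for the Gaussian copulas of Theorem 3.4, and we do not know whether this holds in general. Our results also concern a fixed density in a fixed dimension. Uniform bounds and growing dimension are not treated here.
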